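# On Fractional Cliques in the Weighted Contradiction Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon et al. (2024) showed that the fractional clique number of the contradiction graph characterizes learnability under pure differential privacy. Campbell and Ibaibarriaga weighted each edge of this graph by the number of contradictions between its endpoints. We ask what the fractional clique number measures once the light edges are deleted, and show that it characterizes learnability under *approximate* differential privacy. Fix $0<\gamma<1/2$, and join two datasets of size $m$ when they contradict on at least $\gamma m$ points. If the class has finite Littlestone dimension, the fractional clique number is bounded independently of $m$. Otherwise it is at least $2^{(1-H(\gamma)-o(1))m}$, where $H$ is the binary entropy, and thresholds attain this rate. In the first case our bound is $\exp(\mathrm{poly}(1/\gamma))$, and we show that no fixed degree suffices for all Littlestone classes.

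## 1 Introduction

The contradiction graph of Alon et al. [AMSY24] joins two realizable datasets whenever they label some point differently. Campbell and Ibaibarriaga [CI] recorded the number of such points as an edge weight, and related cliques of heavy edges to PAC and SQ learnability. In this note, we study *fractional* cliques of heavy edges.

Fractional cliques in the unweighted graph capture pure privacy because every independent set is consistent with a single hypothesis. One might expect an independent set of the heavy graph to be nearly consistent with a single hypothesis, which would lead back to pure privacy. It turns out that the heavy graph has many more independent sets, and the dividing line moves exactly to approximate privacy.

In **Section 2**, we collect definitions and the results that we quote.

In **Section 3**, we prove the characterization, **Theorem 3.1**. The known dichotomies for contradiction graphs separate polynomial from exponential growth, whereas this one separates bounded from exponential growth. **Theorem 3.2** gives the upper bound for Littlestone classes, and **Theorem 3.3** gives the lower bound for all other classes. **Proposition 3.1** shows that the exponential rate and the cutoff $1/2$ are both optimal.

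In **Section 4**, we ask how large the bounded case can be. Replacing every point of an unweighted fractional clique by $\gamma m$ copies gives at most $2^{1/\gamma}$. **Theorem 4.1** shows that Littlestone classes reach $\exp(\gamma^{-r})$ for every $r$. This is the only result that uses Otto's theorem on acyclic amalgams.

Finally, **Section 5** lists some open questions.

### 1.1 Previous Work

Pure private learnability is characterized by the representation dimension [BNS13], and approximate private learnability by the Littlestone dimension [ALMM19, BLM20, ABL⁺22]. Alon et al. [AMSY24] recast these conditions as polynomial growth of the fractional clique number and of the clique number, respectively. Campbell, Ibaibarriaga and Reyzin [CIR26] studied which other properties of a class can be read from its unweighted contradiction graphs.

The closest work in spirit is that of Dharangutte and Sanyal [DS27]. They characterize approximately private sample complexity by relaxing a fractional cover by hypotheses, allowing the cover to depend on most of the dataset. Our parameter is the ordinary fractional clique number of a graph, and our covers do not use hypotheses.

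Several ingredients come from elsewhere. Good sets are due to Malliaris and Shelah [MS14], and their majorities are studied in [MM22]. The use of Ramsey's theorem on thresholds follows [ALMM19]. The fact that inner products cannot encode a long linear order is the stability of Hilbert space [KM81]. The repeated Cauchy–Schwarz argument in Section 4.2 is modeled on Gowers [Gow07].

## 2 Preliminaries

### 2.1 Learning Theory

Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ be a concept class. We identify concepts with subsets of $\mathcal X$. The *Littlestone dimension* $\mathrm{LD}(\mathcal C)$ is the largest depth of a complete binary tree, with internal nodes labeled by points, each of whose branches is consistent with a concept. The *dual* Littlestone dimension is obtained by exchanging points and concepts. A *Littlestone class* is one with $\mathrm{LD}(\mathcal C)<\infty$. These are exactly the classes that are PAC learnable under approximate differential privacy [ABL⁺22].

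We say that $\mathcal C$ *contains $N$ thresholds* if there are points $x_1,\dots,x_N$ and concepts $c_1,\dots,c_N$ with $c_j(x_i)=1$ exactly when $i\ge j$.

**Lemma 2.1** (Shelah, Hodges; see [ALMM19]). *A class with $\mathrm{LD}(\mathcal C)\geq d$ contains $\lfloor\log_2 d\rfloor$ thresholds, and a class containing $d$ thresholds has $\mathrm{LD}(\mathcal C)\ge\lfloor\log_2 d\rfloor$. In particular, Littlestone classes have finite dual Littlestone dimension.*

**Lemma 2.2** (Uniform convergence, [Tal94]). *There is an absolute constant $C_0\in\mathbb N$ with the following property. If $\mathcal C$ has VC dimension at most $v$, where $v\geq1$, then with probability at least $1/2$, a sample of $C_0v$ independent points from a finitely supported distribution estimates the measure of every concept to within $1/5$.*

A *semi-ladder* of length $\ell$ consists of points $x_1,\dots,x_\ell$ and sets $F_1,\dots,F_\ell$ such that $x_a\in F_b$ for $a<b$, and $x_a\notin F_a$. The all-ones branch of a shattered tree of depth $\ell$ gives a semi-ladder of length $\ell$. Hence, a class whose semi-ladders have bounded length is a Littlestone class.

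### 2.2 Heavy Contradiction Graphs

A *dataset* of size $m$ is a sequence of $m$ labeled examples consistent with some concept. We write $S^b$ for the set of points that $S$ labels $b$. Following [CI], the *weight* of a pair of datasets is
$$w(S,T)=|S^0\cap T^1|+|S^1\cap T^0|.$$

**Definition 2.1.** *For $k>0$, the heavy contradiction graph $G_{m,k}(\mathcal C)$ has the datasets of size $m$ as its vertices, with $S$ and $T$ adjacent when $w(S,T)\ge k$. Its fractional clique number $\omega^*_{m,k}$ is the supremum of the total mass of a nonnegative function on the vertices that gives every independent set mass at most $1$.*

The case $k=1$ is the contradiction graph of [AMSY24]. Repeating an example shows that $\omega^*_{m,k}$ is nondecreasing in $m$. Linear programming duality gives the following description, which we use throughout.

**Lemma 2.3.** *We have $\omega^*_{m,k}\le K$ if and only if every finite set of vertices has a random independent subset that contains each of these vertices with probability at least $1/K$.*

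### 2.3 Combinatorial Tools

Write $\binom m{\le r}=\sum_{j\le r}\binom mj$. We use three classical inequalities.

**Lemma 2.4.**

1. (Kleitman, [Kle66]) *If $2r<m$, a family of subsets of $[m]$ whose pairwise symmetric differences have size at most $2r$ has at most $\binom m{\le r}$ members.*
2. (Hilbert's inequality, [MV74]) *For finite real sequences $a$ and $b$, we have $\big|\sum_{i\ne j}\frac{a_ib_j}{j-i}\big|\le\pi\|a\|_2\|b\|_2$.*
3. (McDiarmid, [McD89]) *Suppose a function of $b$ independent variables changes by at most $1$ when one variable changes. Then it exceeds its mean by $x$ or more with probability at most $e^{-2x^2/b}$. The same holds for the lower tail.*

We also need a way to glue copies of a finite set along prescribed overlaps, so that the result is finite, symmetric and locally tree-like.

**Lemma 2.5** (Otto, [Ott17, Theorem 4.2]). *Let $P$ be a finite set, let $\mathcal G$ be a set of bijections between proper subsets of $P$ that is closed under inverses, and let $N\in\mathbb N$. There are a finite set $Q$ and a nonempty set $\Phi$ of injections $P\to Q$, called charts, such that:*

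1. *for all $\phi\in\Phi$ and $g\in\mathcal G$, some $\psi\in\Phi$ satisfies $\psi\circ g=\phi|_{\mathrm{dom}\,g}$;*
2. *for distinct $\phi,\psi\in\Phi$, the partial map $\psi^{-1}\circ\phi$ is empty or a composition of members of $\mathcal G$;*
3. *some group of permutations of $Q$ acts transitively on $\Phi$ by composition;*
4. *for every $W\subseteq Q$ with $|W|\le N$, there is a tree with node set $\Phi$ in which, for each $x\in W$, the charts whose images contain $x$ form a subtree.*

In Otto's terminology, this is a finite, fully symmetric, $N$-acyclic realisation of an amalgamation pattern with one site. The groupoids on which it rests are constructed in [Ott18], which corrects an earlier construction.

## 3 Heavy Fractional Cliques and Approximate Privacy

In this section, we prove our main result.

**Theorem 3.1.** *Let $\mathcal C$ be a concept class and let $0<\gamma<1/2$. Exactly one of the following holds.*

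1. *$\mathcal C$ is PAC learnable under approximate differential privacy, and $\sup_m\omega^*_{m,\gamma m}<\infty$.*
2. *$\mathcal C$ is not PAC learnable under approximate differential privacy, and $\omega^*_{m,\gamma m}\ge 2^{(1-H(\gamma))m}/(m+1)$ for every even $m$.*

The first alternative follows from **Theorem 3.2**. The second follows from **Theorem 3.3** with $k=\lceil\gamma m\rceil$, since $\binom m{\le k-1}\le2^{H(\gamma)m}$ and $\binom m{m/2}\ge 2^m/(m+1)$.

### 3.1 Finite Littlestone Dimension Implies Bounded Fractional Cliques

Every large set of contradictions contains a large subset that behaves like a single point. We show that a dataset has only boundedly many such "points", and then label them at random.

**Theorem 3.2.** *Let $\mathcal C$ have dual Littlestone dimension $D<\infty$ and VC dimension at most $v$, where $v\ge1$. There is an absolute constant $C$ such that, for $0<k\le m$,*
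$$\log_2\omega^*_{m,k}\le\left(\frac{2\cdot4^Dm}{k}\right)^{Cv}.$$

*Proof.* Call a nonempty finite set $B\subseteq\mathcal X$ *good* if every concept $c$ takes one value on at least $3/4$ of $B$. Denote this value by $\mathrm{maj}_B(c)$, so that $\mathrm{maj}_B$ is a function from $\mathcal C$ to $\{0,1\}$.

Every nonempty finite set $A$ has a good subset of size at least $4^{-D}|A|$. Indeed, a set that is not good is split by some concept into two parts, each containing more than a quarter of it. If $A$ had no such subset, we could split recursively to depth $D+1$ with every leaf nonempty, contrary to the definition of $D$.

For a dataset $S$ and $b\in\{0,1\}$, define
$$L_b(S)=\{\mathrm{maj}_B:\ B\subseteq S^b\text{ is good and }|B|\ge4^{-D}k/2\}.$$
The sets $L_0(S)$ and $L_1(S)$ are disjoint, since their members differ on any concept consistent with $S$.

To bound their sizes, let $\tau=4^{-D}k/(2m)$ and $n=C_0v$. Draw $n$ independent uniform points from $S^0\cup S^1$, and consider the function that sends each concept to its majority value on the sample. Let $B$ be a good set as above. With probability at least $\tau^n$, the entire sample lies in $B$. Given this event, **Lemma 2.2** shows that the sample majority function equals $\mathrm{maj}_B$ with probability at least $1/2$. Distinct functions correspond to disjoint events, so
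$$|L_0(S)|+|L_1(S)|\le2\tau^{-n}\le\tau^{-2n}.\tag{1}$$

Now fix finitely many datasets, and assign an independent uniform bit to each function occurring in their lists. Let $\mathcal I$ consist of the datasets $S$ for which every member of $L_b(S)$ receives the bit $b$, for both values of $b$. By (1), each dataset belongs to $\mathcal I$ with probability at least $2^{-\tau^{-2n}}$.

If $w(S,T)\ge k$, then $|S^b\cap T^{1-b}|\ge k/2$ for some $b$. A large good subset of this intersection gives a common member of $L_b(S)$ and $L_{1-b}(T)$, so $S$ and $T$ cannot both belong to $\mathcal I$. Hence, $\mathcal I$ is independent, and **Lemma 2.3** completes the proof. □

### 3.2 Infinite Littlestone Dimension Implies Exponential Fractional Cliques

A threshold places all its negative examples before its positive ones. We show that a fractional coloring cannot exploit this order. On some set of points, it must treat every balanced labeling as though it were realizable.

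**Theorem 3.3.** *Let $\mathrm{LD}(\mathcal C)=\infty$. For every even $m$ and every integer $1\le k\le m/2$,*
$$\omega^*_{m,k}\ge\binom m{m/2}\Big/\binom m{\le k-1}.$$

*Proof.* Write $m=2n$ and suppose that $\omega^*_{m,k}\le K$. Fix $\eta>0$ and an integer $L\ge e^{1+\pi/\eta}$. By **Lemma 2.1**, $\mathcal C$ contains $N$ thresholds for $N$ as large as we wish. Identify their points with $[N]$. Apply **Lemma 2.3** to the datasets on $[N]$ with $|S^0|=|S^1|=n$ and $\max S^0<\min S^1$, obtaining a random independent set $\mathcal I$.

For $n$-element sets $A,B\subseteq[N]$, let $u_A$ indicate that some $S\in\mathcal I$ has $S^0=A$, and let $v_B$ indicate that some $S\in\mathcal I$ has $S^1=B$. Put $p(A,B)=\mathbb E[u_Av_B]$. Then
$$p(A,B)\ge1/K\qquad\text{whenever }\max A<\min B.\tag{2}$$

The *pattern* of a disjoint pair $(A,B)$ is the word $\sigma\in\{0,1\}^m$ obtained by reading $A\cup B$ in increasing order, writing $0$ for $A$ and $1$ for $B$. Color each $m$-element subset of $[N]$ by the list of its $\binom mn$ values $p(A,B)$, indexed by pattern and rounded down to multiples of $\eta$. For large $N$, Ramsey's theorem gives a set $R$ of $m+L$ points and numbers $p_\sigma$ such that $p(A,B)\in[p_\sigma,p_\sigma+\eta]$ for all pairs in $R$ with pattern $\sigma$.

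Suppose $\sigma'$ arises from $\sigma$ by changing one occurrence of $01$ to $10$. Fix points of $R$ for the other $m-2$ positions, leaving $L$ points $z_1<\dots<z_L$ available for these two positions. Let $A_i$ consist of $z_i$ and the fixed points labeled $0$, and let $B_j$ consist of $z_j$ and the fixed points labeled $1$. The pair $(A_i,B_j)$ has pattern $\sigma$ if $i<j$, and $\sigma'$ if $i>j$. Applying Hilbert's inequality to $(u_{A_i})$ and $(v_{B_j})$ and taking expectations gives
$$\left|\sum_{i<j}\frac{p(A_i,B_j)-p(A_j,B_i)}{j-i}\right|\le\pi L.$$
Each numerator is within $\eta$ of $p_\sigma-p_{\sigma'}$, and $\sum_{i<j}1/(j-i)\ge L(\ln L-1)$. Therefore $|p_\sigma-p_{\sigma'}|\le2\eta$. Every pattern is reached from $0^n1^n$ by at most $n^2$ such changes. Combining this with (2),
$$p(A,B)\ge1/K-m^2\eta\qquad\text{for all disjoint $n$-element sets }A,B\subseteq R.\tag{3}$$

Fix $Z\subseteq R$ of size $m$, and let $\mathcal B$ be the random family of $n$-element sets $B\subseteq Z$ with $u_{Z\setminus B}v_B=1$. If $B,B'\in\mathcal B$, there are $S,T\in\mathcal I$ with $S^1=B$ and $T^0=Z\setminus B'$. Thus $|B\setminus B'|\le w(S,T)\le k-1$, and so $|B\triangle B'|\le2(k-1)$. By (3) and Kleitman's theorem,
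$$\binom mn\left(\frac1K-m^2\eta\right)\le\mathbb E|\mathcal B|\le\binom m{\le k-1}.$$
Letting $\eta\to0$ proves the claim. □

The proof also applies to finite classes. With $\eta=2^{-m}/m^2$, the required $N$ is a tower of height $O(m)$. Hence, the bound holds up to a factor of $2$ whenever $\log^*\mathrm{LD}(\mathcal C)$ exceeds a suitable constant multiple of $m$.

Next, we show that **Theorem 3.1** is sharp.

**Proposition 3.1.** *For the class of thresholds on $\mathbb Z$, we have $\omega^*_{m,\gamma m}=2^{(1-H(\gamma)+o(1))m}$ if $0<\gamma<1/2$, and $\omega^*_{m,\gamma m}\le2$ if $\gamma>1/2$.*

*Proof.* For thresholds, one of $S^1\cap T^0$ and $S^0\cap T^1$ is always empty. If $\gamma>1/2$, exactly one endpoint of each edge therefore has more than $m/2$ positive points, so the graph is bipartite.

Let $\gamma<1/2$. Only the upper bound remains. For any $h:\mathbb Z\to\{0,1\}$, the datasets on which $h$ has fewer than $\gamma m/2$ false positives and fewer than $\gamma m/2$ false negatives form an independent set. Choose $\alpha$ uniformly from $\{0,1/m,\dots,1\}$, and let the values of $h$ be independent bits of mean $\alpha$.

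Fix a dataset $S$. After adding points, we may assume that it has $m$ distinct points. With probability $1/(m+1)$, we have $\alpha=|S^1|/m$. In that case, $h$ makes exactly $\beta m$ errors of each kind with probability $2^{-I(\alpha,\beta)m-O(\log m)}$, where
$$I(\alpha,\beta)=2H(\alpha)-H(\beta,\beta,\alpha-\beta,1-\alpha-\beta)$$
and the last term is the entropy of the indicated distribution. Choose a nonnegative integer $\beta m<\gamma m/2$ with $\beta$ at most $\min\{\gamma/2,\alpha(1-\alpha)\}$ and within $1/m$ of it. By uniform continuity, the rounding changes $I$ by $o(1)$.

If $\alpha(1-\alpha)\le\gamma/2$, we use $I(\alpha,\alpha(1-\alpha))=0$. Otherwise, differentiation shows that $\partial I/\partial\alpha$ has the sign of $(1-2\alpha)(\alpha(1-\alpha)-\beta)$. It follows that $I(\alpha,\gamma/2)\le I(1/2,\gamma/2)=1-H(\gamma)$. **Lemma 2.3** now gives the upper bound. □

## 4 Large Fractional Cliques in Littlestone Classes

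For a fixed Littlestone class, **Theorem 3.2** bounds $\log\omega^*_{m,k}$ by a polynomial in $m/k$. In this section, we show that the degree must depend on the class.

**Theorem 4.1.** *For every $0<\varepsilon<1$, there is a Littlestone class such that, for all large $m$ and $k=\lceil m^{1-\varepsilon}\rceil$,*
$$\omega^*_{2m,k}\ge e^{k/5}.$$
*In particular, for every $r>0$, some Littlestone class satisfies $\sup_m\omega^*_{m,\gamma m}\ge\exp(\gamma^{-r})$ for all sufficiently small $\gamma$.*

Our datasets will contain $m$ overlapping blocks. Concentration of measure forces an independent set to commit to one label for each block, and we show that these commitments behave like $\Omega(m)$ independent coin flips.

### 4.1 From a Symmetric Grid to a Fractional Clique

For two vectors $p$ and $q$, let $\Delta(p,q)$ be the set of coordinates in which they differ. Their *distance* is $|\Delta(p,q)|$. In the grid $\Omega=[n]^m$, an *$i$-line* is obtained by fixing all coordinates except the $i$-th. A *grid symmetry* permutes the symbols separately in each coordinate. A random function on a grid is *exchangeable* if its law is invariant under grid symmetries.

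Let $B_1,\dots,B_m\subseteq[m]$ be *blocks*, whose elements we call *sites*, such that
$$\text{any $t+1$ of the blocks have at most $t$ sites in common.}\tag{4}$$
A list of $i$-lines is *separated* if points on different lines are at distance more than $2t$. We use two lemmas, whose proofs follow that of the theorem.

**Lemma 4.1.** *For every $t\geq1$ there is an $\ell$ with the following property. Given $m>t$, $n\ge2$ and blocks satisfying (4), there are a class on a finite domain with no semi-ladder of length $\ell$, and a random injection $\phi$ from $[m]\times\Omega$ into this domain, such that:*

* *(a) for every outcome $\phi$ and every $p\in\Omega$, some concept contains all the points $\phi(y,p)$ and no point $\phi(y,q)$ with $|\Delta(p,q)|>t$;*
* *(b) for every grid symmetry $\tau$, the map $(y,q)\mapsto\phi(y,\tau q)$ has the same law as $\phi$;*
* *(c) if $(\lambda_a)_{a\le s}$ and $(\lambda'_a)_{a\le s}$ are separated lists of $i$-lines, and $g$ is a map on $\bigcup_aB_i\times\lambda_a$ that sends each $\{y\}\times\lambda_a$ bijectively onto $\{y\}\times\lambda'_a$, then $\phi\circ g$ has the same law as $\phi|_{\mathrm{dom}\,g}$.*

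**Lemma 4.2.** *For every $t\geq1$ there is a $c>0$ with the following property. Let $f_1,\dots,f_m:\mathbb N^m\to\{0,1\}$ be jointly exchangeable, where $f_i$ does not depend on the $i$-th coordinate. Suppose that $\mathbb E\prod_{a\le s}f_i(p_a)\le2^{-s}$ whenever the $i$-lines through $p_1,\dots,p_s$ are separated. Then $\mathbb E\prod_{i\le m}f_i(p)\le2^{-cm}$ for every $p$.*

*Proof of **Theorem 4.1**.* Let $t=\lceil2/\varepsilon\rceil$, and choose $m$ independent uniform blocks of size $2k$. They violate (4) with probability at most $m^{2(t+1)}(2k/m)^{(t+1)^2}=o(1)$. Fix blocks satisfying (4) for each large $m$.

Let $\mathcal C$ be the disjoint union of the classes given by **Lemma 4.1** for all these $m$ and all $n\geq2$, with each concept extended by zero. A semi-ladder in $\mathcal C$ lies in a single component once its first and last pairs are removed. Hence, $\mathcal C$ is a Littlestone class.

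Fix a large $m$, put $K=\omega^*_{2m,k}$, and consider the component with grid $[2n]^m$. **Lemma 2.3** gives a random independent set $\mathcal I$ of datasets on this component, which we take to be independent of $\phi$. For a finite set of points $A$, define
$$\delta(A)=\min_{T\in\mathcal I}|A\setminus T^1|,$$
with $\delta(A)=|A|$ if $\mathcal I$ is empty. Replacing one point of $A$ changes $\delta(A)$ by at most $1$.

A *transversal* of an $i$-line $\lambda$ is a set containing one element of $\{y\}\times\lambda$ for each $y\in B_i$. Let $\mu(\lambda)$ be the average of $\delta(\phi(A))$ over its transversals $A$. By (c) with $s=1$, the law of $(\delta(\phi(A)),\mu(\lambda))$ is the same for all transversals. We may therefore compute it using a uniformly random transversal. McDiarmid's inequality, applied conditionally on $\phi$ and $\mathcal I$, then shows that for each fixed transversal $A$,
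$$\Pr[\delta(\phi(A))\ge\mu(\lambda)+k/2]\le e^{-k/4},\qquad\Pr[\delta(\phi(A))\le\mu(\lambda)-k/2]\le e^{-k/4}.\tag{5}$$

For $p\in[n]^m$, let $\bar p=p+(n,\dots,n)$, and let $\lambda_i(p)$ be the $i$-line of $[2n]^m$ through $p$. Define
$$f_i(p)=\mathbf 1\{\mu(\lambda_i(p))\le k/2<\mu(\lambda_i(\bar p))\}.$$
The function $f_i$ does not depend on the $i$-th coordinate, and the $f_i$ are jointly exchangeable by (b).

Suppose the lines $\lambda_i(p_1),\dots,\lambda_i(p_s)$ are separated. Since $m-1>2t$, they remain separated when we add the lines $\lambda_i(\bar p_a)$. By (c), swapping $\lambda_i(p_a)$ with $\lambda_i(\bar p_a)$ for any set of indices $a$ preserves the joint law of their $\mu$-values. The $2^s$ events obtained in this way from $\{\prod_af_i(p_a)=1\}$ are disjoint, so $\mathbb E\prod_af_i(p_a)\le2^{-s}$.

Let $S_p$ label the points $\phi(y,p)$ by $1$ and the points $\phi(y,\bar p)$ by $0$, for $y\in[m]$. It is realizable by (a), so $\Pr[S_p\in\mathcal I]\ge1/K$. If $S_p\in\mathcal I$, then $|S_p^0\cap T^1|<k$ for all $T\in\mathcal I$. In that case, for every $i$,
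$$\delta(\phi(B_i\times\{p\}))=0\qquad\text{and}\qquad\delta(\phi(B_i\times\{\bar p\}))>k.$$
Thus $f_i(p)=1$ unless one of the deviations in (5) occurs. By a union bound,
$$\frac1K\le\mathbb E\prod_{i\le m}f_i(p)+2me^{-k/4}.$$

Let $n\to\infty$ along a subsequence on which all finite-dimensional distributions of $(f_i)$ converge. The limit satisfies the hypotheses of **Lemma 4.2**. Hence, $1/K\le2^{-cm}+2me^{-k/4}\le e^{-k/5}$ for large $m$.

For the last assertion, take $\varepsilon=1/(r+2)$ and $m=\lfloor(2\gamma)^{-1/\varepsilon}\rfloor$. Then $k\ge2\gamma m$, and $k/5\ge\gamma^{-r}$ for small $\gamma$. □

### 4.2 A Product Inequality

*Proof of **Lemma 4.2**.* Let $g_1,\dots,g_u:\mathbb N^u\to\{0,1\}$ be jointly exchangeable, where $g_a$ does not depend on the $a$-th coordinate. Put $Z_a=\{1,2\}^{a-1}\times\{1\}^{u-a+1}$ and $G_a=\prod_{z\in Z_a}g_a(z)$. We first show that
$$\mathbb E\prod_{a\le u}g_a(1,\dots,1)\le\prod_{a\le u}(\mathbb EG_a)^{2^{-a}}.\tag{6}$$

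Let $\Theta_a=\mathbb E\prod_{b\ge a}\prod_{z\in Z_a}g_b(z)$, so that $\Theta_1$ is the left side and $\Theta_{u+1}=1$. Fix $a$, and let $R_j$ be the product of the factors with $b>a$, with the $a$-th coordinate changed to $j$. By exchangeability and Cauchy–Schwarz,
$$\Theta_a=\mathbb E\Big[G_a\cdot\frac1L\sum_{j\le L}R_j\Big]\le(\mathbb EG_a)^{1/2}\Big(\Theta_{a+1}+\frac1L\Big)^{1/2}.$$
Letting $L\to\infty$ and iterating proves (6).

Now fix $i$, and regard $f=f_i$ as a function of the other $m-1$ coordinates. Call a finite set $\mathcal A$ of its arguments *$(\rho,s)$-sparse* if its members are at pairwise distance at least $\rho$ and, for every set $J$ of at most $2t$ coordinates, no $s+1$ members agree outside $J$. We claim that for $1\le\rho\le2t+1$, every such set satisfies
$$\mathbb E\prod_{p\in\mathcal A}f(p)\le2^{-c(\rho,s)|\mathcal A|},\tag{7}$$
where $c(\rho,s)>0$ depends only on $\rho$, $s$ and $t$.

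We use descending induction on $\rho$. The case $\rho=2t+1$ is the hypothesis of the lemma. Let $\rho\le2t$ and $\mathcal A=\{p_1,\dots,p_u\}$. For $z\in\mathbb N^u$, let $p_a^z$ be the vector whose $j$-th coordinate is the symbol
$$\big(p_{a,j},\ (z_b)_{b:\,p_{b,j}\ne p_{a,j}}\big),$$
with symbols encoded injectively in $\mathbb N$. Put $g_a(z)=f(p_a^z)$, which does not depend on $z_a$.

The set $\Delta(p_a^z,p_{a'}^{z'})$ depends only on $a$, $a'$ and $\Delta(z,z')$, and it equals $\Delta(p_a,p_{a'})$ when $z=z'$. Hence, the $g_a$ are jointly exchangeable, and the left sides of (6) and (7) coincide. Moreover,
$$\Delta(p_a^z,p_a^{z'})=\bigcup_{b\in\Delta(z,z')}\Delta(p_a,p_b).\tag{8}$$

Fix $a$. Group the indices $b<a$ with $|\Delta(p_a,p_b)|=\rho$ according to the set $\Delta(p_a,p_b)$. Each group has at most $s$ members, to which we give distinct numbers from $[s]$. Assign to $z\in Z_a$ the vector in $\mathbb Z_2^s$ whose $j$-th entry is the sum of $z_b$ over all $b$ numbered $j$. Some set $Z'\subseteq Z_a$ of size at least $2^{a-1-s}$ receives a single vector.

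Two distinct members of $Z'$ cannot differ only within one group. By (8), the points $p_a^z$ with $z\in Z'$ are therefore at pairwise distance more than $\rho$. If $|J|\le2t$, at most $s$ indices $b$ satisfy $\Delta(p_a,p_b)\subseteq J$, so at most $2^s$ of these points agree outside $J$. They thus form a $(\rho+1,2^s)$-sparse set, and induction gives
$$\mathbb EG_a\le2^{-c(\rho+1,2^s)\,2^{a-1-s}}.$$
Substituting into (6) proves (7), with $c(\rho,s)=2^{-s-1}c(\rho+1,2^s)$.

Finally, apply (6) to $f_1,\dots,f_m$. Each $Z_a$ is $(1,4^t)$-sparse and has size $2^{a-1}$, so (7) gives the lemma with $c=c(1,4^t)/2$. □

### 4.3 Constructing the Class

We build a lattice of bounded height in which the maps of (b) and (c) are partial symmetries. We then glue copies of the lattice along these symmetries.

*Proof of **Lemma 4.1**.* Let $V=[m]\times\Omega$. For $p\in([n]\cup\{*\})^m$, where $*$ is a new symbol, define
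$$F(p)=\{(y,q)\in V:\ |\Delta(p,q)|\le t,\text{ and }y\in B_j\text{ for all }j\in\Delta(p,q)\}.$$
The *section* of $U\subseteq V$ at a site $y$ is $U_y=\{q:(y,q)\in U\}$, and $U$ *occupies* $y$ if this section is nonempty. A *piece* at $y$ is a singleton or a set $F(p)_y$.

The *generators* are the sets $F(p)$, together with the sets that occupy at most $t$ sites and have a piece at each. A *flat* is an intersection of generators, where $V$ counts as the empty intersection. The flats form a lattice $\mathcal L$ under inclusion. The *height* of a flat is the greatest length of a chain from $\emptyset$ to it.

Call a flat *small* if it occupies at most $t$ sites. The small flats are exactly the sets that occupy at most $t$ sites and have an intersection of pieces at each.

**Step 1: the height of $V$ is at most some $h=h(t)$.**

A chain $U_0\subsetneq\dots\subsetneq U_r$ gives a semi-ladder of $r$ generators: choose $x_a\in U_a\setminus U_{a-1}$, and a generator that contains $U_{a-1}$ but omits $x_a$. It suffices to bound semi-ladders for each of the two kinds of generator.

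For the second kind, all points but the last lie at no more than $t$ sites. Pass to the points at the most frequent site $y$. From the third pair onward, the relevant sections contain two points, so they have the form $F(p)_y$. We may therefore assume that all the generators have the form $F(p_a)$.

Write the points as $(y_a,q_a)$, put $o=q_1$, and discard the first and last pairs. The sets $T_a=\Delta(p_a,o)\cup\Delta(q_a,o)$ then have size at most $3t$. If the semi-ladder is long enough in terms of $t$, the sunflower lemma and the pigeonhole principle give a subsequence of length $5t+3$, which we renumber, such that:

* any two of the sets $T_a$ intersect in the same set $T$;
* the disjoint sets $\Pi_a=\Delta(p_a,o)\setminus T$ all have the same size;
* for each $j\in T$, the sequence $(p_{a,j})_a$ is constant or injective.

Fix $b\le2t+2$. Choose $b'>b$ such that $p_{b',j}\ne q_{b,j}$ for every $j\in T$ of the injective kind. This is possible because at most $3t$ indices are excluded. Then $\Pi_{b'}\subseteq\Delta(p_{b'},q_b)$ and
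$$\Delta(p_b,q_b)\subseteq\big(\Delta(p_{b'},q_b)\setminus\Pi_{b'}\big)\cup\Pi_b.$$
Since $(y_b,q_b)\in F(p_{b'})$, the right side has size at most $t$. Since $(y_b,q_b)\notin F(p_b)$, there must be some $j_b\in\Pi_b$ with $y_b\notin B_{j_b}$.

For $a<b$, however, $j_b\in\Delta(p_b,q_a)$, so $y_a\in B_{j_b}$. Thus $y_1,\dots,y_{t+1}$ are distinct, and they lie in the $t+1$ blocks with distinct indices $j_{t+2},\dots,j_{2t+2}$. This contradicts (4).

**Step 2: the maps in (b) and (c) extend to height-preserving isomorphisms of sublattices.**

We identify elements of $V$ with singleton flats, and require sublattices to contain $\emptyset$ and $V$. A grid symmetry is an automorphism of $\mathcal L$, so we need only consider (c).

For an $i$-line $\lambda$, a *$\lambda$-cube* is a subcube of dimension at most $t$ that contains $\lambda$. A section is *centered at $\lambda$* if it is a nonempty union of $\lambda$-cubes. Given a separated list $(\lambda_a)$, let $\mathcal M$ consist of $V$ and the flats that occupy only sites of $B_i$ and satisfy one of the following:

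1. all nonempty sections are centered at the same $\lambda_a$;
2. the flat is small, and each nonempty section is a point of some $\lambda_a$ or is centered at some $\lambda_a$.

Cubes of different lines are disjoint, so each such section belongs to a unique line. Two $\lambda$-cubes intersect in a $\lambda$-cube. Hence, $\mathcal M$ is closed under intersection.

To treat joins, fix $p$ and an $i$-line $\lambda$. Put $\Sigma=\Delta(p,q)\cup\{i\}$ for any $q\in\lambda$, and obtain $p^\lambda$ from $p$ by writing $*$ on $\Sigma$. The set $F(p^\lambda)$ is contained in $F(p)$, occupies only sites of $B_i$, and has all its nonempty sections centered at $\lambda$. Moreover,
$$\text{every $\lambda$-cube contained in $F(p)_y$ is contained in $F(p^\lambda)_y$.}\tag{9}$$
Indeed, if the cube has free coordinates $J$, then one of its points differs from $p$ exactly on $J\cup\Sigma$, while each of its points differs from $p^\lambda$ only within $J\cup\Sigma$. Similarly, if $F(p)_y$ contains two points of $\lambda$, then one of them differs from $p$ exactly on $\Sigma$, so $F(p)_y\supseteq\lambda$.

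Let $U$ be the union of two members of $\mathcal M$, and let $\overline U$ be the least flat containing it. Assume $\overline U\ne V$. Pieces have diameter at most $2t$, so each section of $U$ involves only one line.

Suppose first that $U$ occupies at most $t$ sites. Then $\overline U$ is obtained by replacing each nonempty section with the intersection of the pieces that contain it. A one-point section is unchanged. For any other section $U_y$, with line $\lambda$, every piece containing it also contains the centered set $U_y\cup\lambda$. By (9), the intersection of these pieces is centered. So $\overline U$ satisfies condition 2.

Suppose instead that $U$ occupies more than $t$ sites. Then $\overline U$ is the intersection of the sets $F(p)\supseteq U$. For any such $p$, all sections of $U$ lie within distance $t$ of $p$, so they involve the same line $\lambda$. Every occupied site lies in $B_i$ and has a section meeting $\lambda$, so it lies in $B_j$ for all $j\in\Sigma$. Condition (4) now gives $|\Sigma|\le t$. Hence, $F(p)_y\supseteq U_y\cup\lambda$ at every occupied site, and (9) gives $U\subseteq F(p^\lambda)$. So $\overline U$ satisfies condition 1.

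Thus $\mathcal M$ is a sublattice. Define $\mathcal M'$ in the same way from $(\lambda'_a)$, and let $g$ be as in (c). Choose grid symmetries $\tau_a$ with $\tau_a\lambda_a=\lambda_a'$. For each $y\in B_i$, alter $\tau_a$ in coordinate $i$ to obtain a grid symmetry $\tau_{a,y}$ that agrees with $g$ on $\{y\}\times\lambda_a$. Map $V$ to itself, and map every other member of $\mathcal M$ by applying $\tau_{a,y}$ to its section at $y$, where $\lambda_a$ is the line of that section.

On centered sections, $\tau_{a,y}$ acts as $\tau_a$. A flat satisfying condition 1 is therefore moved by an automorphism of $\mathcal L$. A flat satisfying condition 2 is moved by one grid symmetry at each site, which is an automorphism of the poset of small flats. In both cases its height is preserved. The map and its inverse preserve inclusion, so this is the required isomorphism $\mathcal M\to\mathcal M'$.

**Step 3: gluing.**

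Define $\nu(0,l)=l+1$ and $\nu(\rho+1,l)=\nu(\rho,\nu(\rho,\nu(\rho,3l)))$. Put $\ell=\nu(h,1)$ and $N=(h+1)\ell^2$, both of which depend only on $t$.

Apply **Lemma 2.5** to $P=\mathcal L$, with $\mathcal G$ consisting of all height-preserving isomorphisms between sublattices, with $\emptyset$ and $V$ removed from their domains. Afterwards, identify all copies of $\emptyset$ in $Q$, and likewise all copies of $V$. By property 2, the images of any two charts meet in a sublattice of each, on which their orders and heights agree.

Let $\preceq$ be the transitive closure of the chart orders. Heights increase strictly along chains, so every relation $x\preceq F$ has a witnessing chain with at most $h+1$ elements. Our class has as its domain the union of the chart images, with one concept $\{x:x\preceq F\}$ for each element $F$.

Let $\phi$ be a uniformly random chart. By property 3, it is the image of any fixed chart under a uniformly random group element. Property 1 then shows that $\phi\circ g$ has the law of $\phi|_{\mathrm{dom}\,g}$ for every $g\in\mathcal G$. Together with Step 2, this proves (b) and (c).

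For the remaining claims, let $|W|\le N$ and take the tree of property 4. If $\psi$ and $\psi'$ are adjacent charts, let $u_{\psi\psi'}$ send each element of $\psi(\mathcal L)$ to the least element above it in $\psi(\mathcal L)\cap\psi'(\mathcal L)$. For arbitrary charts, compose these maps along the tree path. The maps preserve joins, because the overlaps are sublattices. They raise the height of an element unless it lies in every chart on the path, in which case they fix it.

A *placed element* is an element together with a chart containing it. For $x$ placed at $\psi$ and $F$ placed at $\psi'$, write $x\sqsubseteq F$ if $u_{\psi\psi'}(x)\le F$ in the chart $\psi'$. This relation implies $x\preceq F$. It is transitive, since crossing a tree edge and returning can only increase an element.

By property 4, the placement of elements of $W$ does not affect $\sqsubseteq$. Hence, if $W$ contains a chain witnessing $x\preceq F$, then $x\sqsubseteq F$. When $x$ and $F$ lie in one chart, we may place both there, which shows that $\preceq$ induces the original order on each chart. The concept belonging to $\phi(F(p))$ therefore proves (a).

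Finally, suppose that $(x_a,F_a)_{a\le\ell}$ is a semi-ladder. Let $W$ contain these elements and a witnessing chain for each relation $x_a\preceq F_b$ with $a<b$. Then $x_a\sqsubseteq F_b$ for $a<b$, and $x_a\not\sqsubseteq F_a$. We prove the following by induction on $\rho$.

*Every set $I$ of at least $\nu(\rho,l)$ indices contains an index $a$ and a subset $I'$ of size at least $l$ such that some placed element $z$ of height at least $\rho$ satisfies $x_a\sqsubseteq z\sqsubseteq F_b$ for all $b\in I'$.*

For $\rho=0$, take $a=\min I$ and $z=x_a$. For the inductive step, apply the claim three times in succession. This gives sets $I\supseteq I_1\supseteq I_2\supseteq I_3$ with $|I_3|\ge3l$, indices $a_1\in I$, $a_2\in I_1$, $a_3\in I_2$, and elements $z_1,z_2,z_3$. If $j<j'$, then $z_{j'}\not\sqsubseteq z_j$, since otherwise
$$x_{a_{j'}}\sqsubseteq z_{j'}\sqsubseteq z_j\sqsubseteq F_{a_{j'}}.$$

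Let $\theta$ be the median in the tree of the charts at which $z_1,z_2,z_3$ are placed. For each $b\in I_3$, at least two of the three paths from these charts to that of $F_b$ pass through $\theta$. One pair $j<j'$ serves for at least $l$ indices $b$. Carry $z_j$ and $z_{j'}$ to $\theta$ by the maps $u$, and let $z$ be the join of their images. Since these maps preserve joins, $x_{a_j}\sqsubseteq z\sqsubseteq F_b$ for each of these $b$.

If $z$ had height at most $\rho$, then $z_j$ would have reached $\theta$ unchanged and would equal $z$. This would give $z_{j'}\sqsubseteq z_j$, which is false. So $z$ has height at least $\rho+1$, completing the induction.

Taking $\rho=h$ and $l=1$ shows that some $F_b$ is the top element. This contradicts $x_b\not\preceq F_b$, so the class has no semi-ladder of length $\ell$. □

## 5 Future Work

**Theorem 3.2** gives a polynomial whose degree is linear in the VC dimension, while **Theorem 4.1** shows only that the degree is unbounded.

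**Question 5.1.** *Are there Littlestone classes of VC dimension $v$ for which $\log\sup_m\omega^*_{m,\gamma m}\ge\gamma^{-\Omega(v)}$ as $\gamma\to0$?*

Our construction gives growth that is exponential in the edge weight. We do not know whether it can be made exponential in the size of the datasets.

**Question 5.2.** *For every $\varepsilon>0$, is there a Littlestone class with $\omega^*_{m,m^{1-\varepsilon}}=2^{\Omega(m)}$?*

Lastly, the remark after **Theorem 3.3** gives $\log\sup_m\omega^*_{m,m/4}=\Omega(\log^*N)$ for thresholds on $N$ points. This is the order of the private sample complexity lower bound in [ALMM19].

**Question 5.3.** *For thresholds on $N$ points, is $\log\sup_m\omega^*_{m,m/4}$ bounded by a polynomial in $\log^*N$?*

## References

[ABL⁺22] N. Alon, M. Bun, R. Livni, M. Malliaris, and S. Moran. Private and online learnability are equivalent. *J. ACM*, 69(4), 2022.

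[ALMM19] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

[AMSY24] N. Alon, S. Moran, H. Schefler, and A. Yehudayoff. A unified characterization of private learnability via graph theory. In *COLT*, 2024.

[BLM20] M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. In *FOCS*, 2020.

[BNS13] A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of private learners. In *ITCS*, 2013.

[CI] J. Campbell and D. Ibaibarriaga. On the contradiction graph of a hypothesis class. Manuscript.

[CIR26] J. Campbell, D. Ibaibarriaga, and L. Reyzin. Expressivity of contradiction graphs. arXiv:2605.20434.

[DS27] P. Dharangutte and A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.

[Gow07] W. T. Gowers. Hypergraph regularity and the multidimensional Szemerédi theorem. *Ann. of Math.*, 166, 2007.

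[Kle66] D. J. Kleitman. On a combinatorial conjecture of Erdős. *J. Combin. Theory*, 1, 1966.

[KM81] J.-L. Krivine and B. Maurey. Espaces de Banach stables. *Israel J. Math.*, 39, 1981.

[McD89] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[MM22] M. Malliaris and S. Moran. The unstable formula theorem revisited via algorithms. arXiv:2212.05050.

[MS14] M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.*, 366, 2014.

[MV74] H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc. (2)*, 8, 1974.

[Ott17] M. Otto. Amalgamation and symmetry: from local to global consistency in the finite. arXiv:1709.00031.

[Ott18] M. Otto. Acyclicity in finite groups and groupoids. arXiv:1806.08664.

[Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 22, 1994.
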